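# Minimax Weighting of Permutation Paths for Shapley Value Estimation via the Hilbert Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permutation sampling estimates Shapley values by evaluating a utility along a chain of nested coalitions and differencing consecutive values. Differencing is only one of many unbiased ways to weight these observations. We ask how accurate the best one is. For $n$ players and utilities bounded by one, we show that the minimax variance over all designs with $r$ nested coalitions and all unbiased weightings is $(\pi^2+o(1))\,n/\log^2 r$ as $r\to\infty$. Thus $r$ nested coalitions are worth $\log^2 r$ independent ones. The optimum is attained by a discrete Hilbert transform of the utility sequence. On a full permutation path, it lowers the worst-case variance from $4n$ to about $\pi^2n/\log^2n$ with no further evaluations. We then consider utilities that can be updated one player at a time. In this model, mean squared error $\epsilon^2$ costs $\Theta\{n^2/(\epsilon^2\log^2n)\}$ updates over a range of $\epsilon$ that includes all inverse-polynomial accuracies. The upper bound improves existing guarantees by a factor $\log^2n$, and the lower bound holds for every adaptive algorithm.

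## 1 Introduction

Attribution methods in machine learning divide the value of a collective outcome among data points or features. For a utility $u:2^{[n]}\to\mathbb R$, the Shapley value of player $i$ is

$$
\phi_i(u)=\sum_{S\subseteq[n]\setminus\{i\}}\frac{u(S\cup\{i\})-u(S)}{n\binom{n-1}{|S|}} .
$$

The sum has exponentially many terms, so it is usually estimated by sampling.

Two kinds of sampling design are in wide use. The first draws a random permutation, evaluates its prefixes, and credits each player with the change in utility on its arrival [1, 2, 3]. Refinements choose the permutations more carefully but keep this rule [4, 5]. The second draws coalitions independently and uses each one for all players [6, 7, 8, 9]. For bounded utilities, it reaches Euclidean error $\epsilon$ with $O(n/\epsilon^2)$ evaluations [9, 10], whereas permutation sampling needs order $n^2/\epsilon^2$.

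Permutations remain attractive because, for a model that is trained incrementally, a whole path costs one training run [11]. When cost is measured in single-player updates, both guarantees become $O(n^2/\epsilon^2)$. We know of no better bound for general bounded utilities.

Liu, Lee, Zhang and Tang [12] recently separated two choices that are usually made together: the law of a *bundle* of coalitions, and the *feasible weighting* that turns its utilities into an unbiased estimate. They found the best weighting for complement pairs and left other bundles open. Their distinction raises a question about the oldest design. *How much does a permutation path reveal about the Shapley value, and do marginal contributions extract it?*

In the worst case they do not. The arrival of a player affects every later prefix, so the path carries evidence about that player at about $\log n$ time scales. A marginal contribution uses only the shortest. A bounded utility cannot fluctuate strongly at all scales at once, and equal weighting of the scales leads to the kernel $1/(s-\tau+1/2)$, where $s$ is the prefix size and $\tau$ is the arrival time. We prove that this kernel is minimax, including the leading constant, among all unbiased linear estimators based on chains (Section 3).

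Surrogates, adaptive queries, or branching from stored models might conceivably gain more. We show that in the worst case they gain at most a constant factor, which determines the update complexity of Shapley value estimation (Section 4). Finally, we find the best position-based weighting for a given utility, and give a two-stage estimator that is asymptotically never worse than permutation sampling (Section 5).

The cost measure distinguishes our lower bound from recent ones that count coalitions for exact computation under bounded interaction order [13] or retrainings under locality assumptions [14]. Our tools have several sources. The discrete Hilbert transform is classical [15]. The constant $\pi^{-1}\log r$ is familiar from triangular truncation of matrices [16] and from private continual counting [17]. The adaptive lower bound combines a van Trees argument [18] with random hierarchical partitions of the cube. Our accounting for these partitions adapts the data-dependent tree analysis of Chen, Jayaram, Levi and Waingarten [19], using a logarithmic potential as in pinning arguments [20].

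## 2 Problem Setup for Nested Coalition Sampling

Throughout, $n\ge4$, logarithms are natural, and $\lesssim$ and $O(\cdot)$ hide universal constants. Let $\mathcal U=\{u:\|u\|_\infty\le1\}$. Write $x(S)$ for the indicator vector of $S$, and set

$$
P=I-\tfrac1n\mathbf 1\mathbf 1^\top,\qquad z(S)=Px(S),\qquad \sigma_s^2=\frac{s(n-s)}n .
$$

Then $\|z(S)\|_2=\sigma_{|S|}$. Let $\mathbb E_s$ denote the average over coalitions of size $s$. Collecting the coefficient of each $u(S)$ gives

$$
\phi(u)=\phi_0(u)+\sum_{s=1}^{n-1}\frac{\mathbb E_s[u(S)z(S)]}{\sigma_s^2},
\qquad
\phi_0(u)=\frac{u([n])-u(\emptyset)}n\,\mathbf 1 .
\tag{1}
$$

We have $\mathbb E_s[zz^\top]=\sigma_s^2P/(n-1)$ and $\sum_s\sigma_s^{-1}\le\pi\sqrt n$. Hence

$$
\|\phi(u)\|_2^2\le \frac4n+\frac{\pi^2n}{n-1}\le16,\qquad u\in\mathcal U .
\tag{2}
$$

**Chain designs.** An *$r$-chain* $T$ consists of $\emptyset$, $[n]$, and at most $r$ other coalitions, totally ordered by inclusion. Let $Q$ be a law on $r$-chains. Following [12], vectors $\gamma(T,S)\in\mathbb R^n$ form a *feasible weighting* if

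$$
\hat\phi=\sum_{S\in T}\gamma(T,S)\,u(S)
$$

has mean $\phi(u)$ for every $u$. We allow the weights to depend on additional randomness. Define

$$
V(Q,\gamma;u)=\mathbb E\|\hat\phi-\phi(u)\|_2^2,
\qquad
V_r^\star=\inf_{Q,\gamma}\ \sup_{u\in\mathcal U}V(Q,\gamma;u).
$$

The average of $m$ independent copies has mean squared error (MSE) $V/m$. Adjustment by a fixed surrogate $h$ replaces $u$ with $u-h$.

**Single coalitions.** For $r=1$, drawing size $s$ with probability proportional to $1/\sigma_s$ in (1) gives $V\le(\sum_s\sigma_s^{-1})^2$ [10]. Conversely, average over utilities with independent random signs. The second moment of any feasible $\hat\phi$ is then at least the squared mean norm of the weight on the interior coalition. By feasibility, this mean norm is at least $\sum_s\sigma_s^{-1}$. Together with (2), this gives

$$
V_1^\star=(\pi^2+o(1))\,n .
\tag{3}
$$

**Marginal contributions.** Let $S_0,\dots,S_n$ be the prefixes of a uniform permutation, and let $\tau_i$ be the position of player $i$. The usual estimator is

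$$
\hat\phi^{\rm M}_i=u(S_{\tau_i})-u(S_{\tau_i-1}).
$$

Denote its variance by $V_{\rm M}(u)$. It is at most $4n$ on $\mathcal U$, and it equals $4n-O(1)$ for $u(S)=(-1)^{|S|}$. With this weighting, the $n+1$ evaluations on a path are worth only about $\pi^2/4$ independent ones.

## 3 Minimax Weighting via the Hilbert Transform

### 3.1 The Hilbert Weighting

Let $\kappa_k=\sum_{j=1}^k(j-\frac12)^{-1}$ and $\ell_s=\{(n-s)\kappa_s+s\kappa_{n-s}\}/n$. On a full permutation path, define

$$
\hat\phi^{\rm H}=\phi_0(u)+Pb,
\qquad
b_i=\sum_{s=1}^{n-1}\frac{u(S_s)}{\ell_s\,(s-\tau_i+\frac12)} .
\tag{4}
$$

Prefixes that contain $i$ receive positive weight in $b_i$, and the others receive negative weight. The vector $b$ is one convolution and takes $O(n\log n)$ arithmetic operations. The coordinates of $\hat\phi^{\rm H}$ always sum to $u([n])-u(\emptyset)$.

For shorter chains, we evaluate the path on a randomly shifted grid of sizes and apply the same kernel to the blocks of players between grid points. Appendix A.1 defines this estimator, denoted $\hat\phi^{{\rm H},r}$. It reduces to (4) when $r=n$.

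### 3.2 Sharp Minimax Variance

**Theorem 1 (Minimax variance of chain designs).** Uniformly over $2\le r\le n$,

$$
V_r^\star=\frac{\pi^2n}{\log^2r}\left\{1+O\!\left(\frac1{\log r}\right)\right\}.
$$

More precisely:

(a) The estimator $\hat\phi^{{\rm H},r}$ is a feasible weighting of an $r$-chain. For every $u\in\mathcal U$ and every realization,

$$
\|\hat\phi^{{\rm H},r}\|_2^2\le\frac{\pi^2n}{\log^2r}\left\{1+O\!\left(\frac1{\log r}\right)\right\}.
$$

On a full path,

$$
\|\hat\phi^{\rm H}\|_2^2\le\theta_n:=\frac4n+\pi^2\sum_{s=1}^{n-1}\ell_s^{-2}=(\pi^2+o(1))\frac{n}{\log^2n}.
$$

(b) For every law $Q$ on $r$-chains and every feasible $\gamma$, some $u\in\mathcal U$ satisfies

$$
V(Q,\gamma;u)\ge\frac{\pi^2(n-1)^2}{n(\log^2r+2\pi^2\log r)}-16 .
$$

By (3), $V_r^\star\sim V_1^\star/\log^2r$ as $r\to\infty$. The effective sample size of $r$ nested coalitions is therefore $\log^2r$, with leading constant one. The improvement over marginal contributions is already visible at moderate sizes: $\theta_{100}\approx44$, against $4n=400$.

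Part (a) bounds every realization. By the bounded-differences inequality, the average over $m$ full paths therefore has error at most $\sqrt{\theta_n/m}\,\{1+\sqrt{2\log(1/\delta)}\}$ with probability at least $1-\delta$.

**Remark 1 (No Uniformly Best Weighting).** For complement pairs, a single weighting is best for all utilities [12]. This fails for permutation paths. Any values on a path are matched by exactly one affine function of $x(S)$, so $\hat\phi^{\rm M}$ is the only weighting with zero variance on all affine utilities. By Theorem 1, it is not minimax for large $n$. The situation parallels Godambe's nonexistence theorem in survey sampling [21].

## 4 Optimality among Adaptive Incremental Algorithms

Theorem 1 concerns linear unbiased estimators and chains. We now remove both restrictions and charge an algorithm for moving between coalitions.

**Definition 1 (Update cost).** An algorithm queries coalitions adaptively, possibly at random. A query $S$ costs $\min_{S'}|S\triangle S'|$, where $S'$ ranges over $\emptyset$ and all earlier queries. Define

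$$
R_n(B)=\inf\ \sup_{u\in\mathcal U}\mathbb E\|\hat\phi-\phi(u)\|_2^2 ,
$$

where the infimum is over algorithms whose total cost never exceeds $B$.

This models a learner that can add or remove one player at unit cost and can store every intermediate state. The utility must depend only on the coalition, not on the order of updates. A permutation path costs $n$. A uniformly drawn coalition of size near $n/2$ also costs order $n$ with high probability, even after polynomially many earlier queries.

**Theorem 2 (Minimax risk under update cost).** There are universal constants $c,n_0>0$ such that, for $n\ge n_0$ and integers $n\le B\le2^{n/4}$,

$$
c\,\min\left\{1,\frac{n^2}{B(\log^2n+\log B)}\right\}
\le R_n(B)\le
\min\left\{16,\frac{\theta_n}{\lfloor B/n\rfloor}\right\}.
$$

In particular, $R_n(B)\asymp\min\{1,n^2/(B\log^2n)\}$ for $n\le B\le n^{\log n}$.

The upper bound uses only additions, makes no adaptive choices, and stores no earlier models. The lower bound allows deletions, branching, bias, and arbitrary learned surrogates.

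**Corollary 1 (Update complexity and the limit of path-based estimators).** There is a universal $\epsilon_0>0$ such that the following hold for all large $n$.

(a) For $n^{-(\log n)/3}\le\epsilon\le\epsilon_0$, the least update cost that guarantees MSE at most $\epsilon^2$ on $\mathcal U$ is

$$
\Theta\!\left(\frac{n^2}{\epsilon^2\log^2n}\right).
$$

(b) Every estimator based on $m\le n^{\log n-1}$ permutation paths, however they are selected and processed, has worst-case MSE $\Omega(\min\{1,n/(m\log^2n)\})$.

**Remark 2 (Comparison of the Two Designs).** The better design depends on the cost measure. At a matched number of evaluations, independent coalitions beat the best use of permutation paths by a factor of order $n/\log^2n$. At a matched number of updates, Hilbert-weighted paths beat the single-coalition estimator in (3) by a factor of order $\log^2n$. With marginal contributions, the second comparison is a tie up to constants.

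The advantage does not require scoring the model after each update. For fixed $\delta\in(0,1]$, taking $r=\lceil n^\delta\rceil$ in Theorem 1 loses only a factor $\delta^{-2}+o(1)$.

## 5 Utility-Aware Choice of the Weighting

Marginal contributions are much more accurate than (4) on nearly additive utilities. The weighting should therefore be chosen with the utility in mind, as [12] does for the sampling law and the surrogate.

**Oracle weighting.** Fix a surrogate $h$ that agrees with $u$ at $\emptyset$ and $[n]$. Put $y_s=(u-h)(S_s)$ for $1\le s\le n-1$, and let $\Sigma=\mathbb E[yy^\top]$. A matrix $\Gamma\in\mathbb R^{n\times(n-1)}$ defines the position-based estimator

$$
\hat\phi_i=\phi_i(h)+(\Gamma y)_{\tau_i}.
$$

Let $Z_{\tau s}=\mathbf 1\{\tau\le s\}-s/n$ and $G=Z^\top Z$, so that $G_{st}=\min(s,t)-st/n$. Write $\circ$ for the entrywise product.

**Proposition 1 (Best position-based weighting).** Suppose that $\Sigma$ is nonsingular, and let $\alpha=(G\circ\Sigma^{-1})^{-1}\mathbf 1$. The unique feasible $\Gamma$ of least variance is

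$$
\Gamma^\star=Z\operatorname{diag}(\alpha)\Sigma^{-1},
$$

and its variance is $\mathbf 1^\top\alpha-\|\phi(u-h)\|_2^2$. It equals the marginal-contribution weighting if and only if $\Sigma$ is a multiple of $G$.

Thus, in the nonsingular case, differencing is optimal exactly when the residual path has the second moments of a Brownian bridge.

**Two-stage selection.** A small pilot suffices to choose between the two explicit weightings. Draw $m_0$ independent pairs of paths. For each pair, compute half the squared distance between its two marginal-contribution vectors, and let $\hat V$ be the average. Then draw $m$ new paths. Average $\hat\phi^{\rm H}$ over them if $\hat V>\theta_n$, and average $\hat\phi^{\rm M}$ otherwise.

**Proposition 2 (Risk of the two-stage estimator).** The two-stage estimator is unbiased. With $\eta=8n/(m_0\theta_n)$, every $u\in\mathcal U$ satisfies

$$
\mathbb E\|\hat\phi-\phi(u)\|_2^2\le(1+\sqrt\eta+\eta)\,\frac{\min\{V_{\rm M}(u),\theta_n\}}m .
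$$

Here $\eta=O(\log^2n/m_0)$. If $\log^2n\ll m_0\ll m$, the estimator is therefore within a factor $1+o(1)$ of permutation sampling or better on every bounded utility, pilot cost included. It also keeps the worst-case guarantee of Theorem 1.

## 6 Discussion: Beyond Chains and Worst-Case Risk

**Sharp constants.** Theorem 1 identifies the constant for unbiased weightings of chains. Theorem 2 identifies only the order for general algorithms, and its two bounds separate when $\log B\gg\log^2n$. We do not know whether branching or nonlinear estimation can improve the constant $\pi^2$.

**Particular utilities.** Our comparisons are theoretical and concern Euclidean error over bounded utilities. The Hilbert weighting assigns a null player zero only in expectation, and it can be less accurate than differencing on a given utility. Estimating $\Gamma^\star$ from few paths, and measuring its gain on data-valuation tasks, remain open.

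# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 1

Steps 1–3 prove part (a). Steps 4–6 prove part (b).

**Step 1: Define the estimator.** Let $d=\lceil n/r\rceil$. Draw a uniform permutation and an independent uniform offset $\nu\in\{0,\dots,d-1\}$. The grid of sizes is

$$
\mathcal G=\{s:d\le s\le n-d,\ s\equiv\nu \pmod d\}.
$$

Place player $i$ in block $k_i=\lceil(\tau_i-\nu)/d\rceil$. For $s=\nu+jd\in\mathcal G$, player $i$ belongs to $S_s$ exactly when $k_i\le j$. Define

$$
v_s(i)=\frac1{j-k_i+\frac12},
\qquad
\ell_s=\langle v_s,z(S_s)\rangle
=\frac{n-s}n\sum_{i\in S_s}|v_s(i)|+\frac sn\sum_{i\notin S_s}|v_s(i)| .
$$

The number $\ell_s$ depends only on $s$, $d$ and $n$. There are at least $k=\lfloor\min(s,n-s)/d\rfloor\ge1$ full blocks on each side of $s$, so

$$
\ell_s\ge d\kappa_k\ge d\log(2k+1).
\tag{5}
$$

The sizes with $1\le\min(s,n-s)<d$ are handled by one additional prefix. Let $\Lambda$ be the sum of $1/\sigma_s$ over these sizes. Independently draw one of them, $\zeta$, with $\mathbb P(\zeta=s)=1/(\Lambda\sigma_s)$. Set

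$$
\hat\phi^{{\rm H},r}
=\phi_0(u)+\sum_{s\in\mathcal G}\frac d{\ell_s}\,u(S_s)Pv_s
+\frac{\Lambda}{\sigma_\zeta}\,u(S_\zeta)z(S_\zeta).
\tag{6}
$$

When $d=1$, the last term is omitted and (6) equals (4). Since $|\mathcal G|\le n/d-1\le r-1$, the evaluated coalitions form an $r$-chain.

**Step 2: Verify feasibility.** Each size $s\in[d,n-d]$ lies in $\mathcal G$ with probability $1/d$. Condition on this event and on $S_s=S$. The orders within $S$ and within $S^c$ are uniform, so the conditional mean of $v_s$ is constant on each of these sets. The conditional mean of $Pv_s$ is therefore a multiple of $z(S)$. Its inner product with $z(S)$ is $\ell_s$, so it equals $\ell_sz(S)/\sigma_s^2$.

Size $s$ thus contributes $\mathbb E_s[uz]/\sigma_s^2$ to the mean of (6). The last term of (6) contributes the same expression for each remaining size. Feasibility follows from (1).

**Step 3: Bound every realization.** The numbers $1/(k+\frac12)$, $k\in\mathbb Z$, are the Fourier coefficients of $\mathrm i\pi e^{-\mathrm it/2}$ on $(0,2\pi)$. This function has constant modulus $\pi$. For any finitely supported real sequence $(a_j)$, Parseval's identity gives

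$$
\sum_{k\in\mathbb Z}\Bigl(\sum_j\frac{a_j}{j-k+\frac12}\Bigr)^2=\pi^2\sum_ja_j^2 .
$$

Each block has at most $d$ players, and $P$ is a contraction. For $u\in\mathcal U$, the middle term of (6) therefore has squared norm at most

$$
\pi^2d\sum_{s\in\mathcal G}\frac{d^2}{\ell_s^2}
\le2\pi^2d\sum_{1\le k\le n/(2d)}\frac1{\log^2(2k+1)}
\le\frac{\pi^2n}{\log^2r}\left\{1+O\!\left(\frac1{\log r}\right)\right\}.
$$

The first inequality uses (5), in which each $k$ occurs for at most two grid sizes. The second uses $r/2\le n/d\le r$.

Since $\sigma_s^2\ge\min(s,n-s)/2$, we have $\Lambda\le4\sqrt{2d}$. The other two terms of (6) thus have norm $O(\sqrt{n/r})$, which the error term absorbs. When $d=1$, the two terms of (4) are orthogonal, and this gives the bound $\theta_n$. The matching lower estimate for $\theta_n$ follows from $\ell_s\le\kappa_n=\log n+O(1)$.

**Step 4: Choose a prior on utilities.** Put $L=\log r$. Draw $\lambda$ with density $1/(L\lambda)$ on $[1,r]$. Given $\lambda$, include each player in a set $J$ independently with probability $(1-e^{-\lambda/n})/2$. Let $u_J(S)=(-1)^{|S\cap J|}$. For nested $S$ and $S'$,

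$$
\mathbb E_J[u_J(S)u_J(S')]=\varrho\Bigl(\frac{|S|-|S'|}n\Bigr),
\qquad
\varrho(t)=\mathbb E\,e^{-\lambda|t|}=\frac1{2\pi}\int\psi(\omega)e^{\mathrm i\omega t}\,d\omega ,
$$

where

$$
\psi(\omega)=\frac1L\int_1^r\frac{2\,d\lambda}{\lambda^2+\omega^2}
=\frac2{L|\omega|}\arctan\frac{(r-1)|\omega|}{\omega^2+r}.
$$

For $y\ge0$ we have $\arctan y\ge y/(1+2y/\pi)$. Indeed, the difference vanishes at $0$ and $\infty$, and its derivative is first positive and then negative. Therefore

$$
\frac1{\psi(\omega)}\le\frac{L|\omega|}\pi+\frac{L(\omega^2+r)}{2(r-1)} .
\tag{7}
$$

**Step 5: Bound the information in a chain.** Fix an $r$-chain $T$. Let $X:\mathbb R\to[0,1]^n$ be the piecewise linear function with $X(|S|/n)=x(S)$ for $S\in T$, extended by constants outside $[0,1]$. Put $F=PX$, which vanishes outside $[0,1]$. For $\delta>0$,

$$
\int\|F\|_2^2\le\frac n6,\qquad
\int\|F'\|_2^2\le n(r+1),\qquad
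D(\delta):=\int\|F(t+\delta)-F(t)\|_2^2\,dt\le n\delta .
$$

The first bound follows from $\|F(t)\|_2^2\le nt(1-t)$. For the second, each of the at most $r+1$ linear pieces contributes exactly $n$ to $\int\|X'\|_2^2$. For the third, each $X_i$ increases from $0$ to $1$, so $\int\{X_i(t+\delta)-X_i(t)\}^2dt\le\delta$.

Together these give $D(\delta)\le n\min\{(r+1)\delta^2,\ \delta,\ 2/3\}$. Let $\hat F(\omega)=\int F(t)e^{-\mathrm i\omega t}dt$. Plancherel's theorem and the identity $\int_0^\infty2(1-\cos\omega\delta)\,\delta^{-2}d\delta=\pi|\omega|$ yield

$$
\frac1{2\pi}\int|\omega|\,\|\hat F\|_2^2\,d\omega
=\frac1\pi\int_0^\infty\frac{D(\delta)}{\delta^2}\,d\delta
\le\frac n\pi\Bigl\{\log(r+1)+\frac53\Bigr\}.
$$

Combining this with (7), for $r\ge2$,

$$
\frac1{2\pi}\int\frac{\|\hat F\|_2^2}{\psi}\,d\omega
\le\frac{nL}{\pi^2}\Bigl\{\log(r+1)+\frac53\Bigr\}+\frac{nL(7r/6+1)}{2(r-1)}
\le\frac{nL^2}{\pi^2}+2nL=:\mathcal I .
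\tag{8}
$$

**Step 6: Use feasibility.** Put $W(\omega)=\sum_{S\in T}\gamma(T,S)e^{\mathrm i\omega|S|/n}$. The function $\hat F$ is integrable, so Fourier inversion and Step 4 give

$$
\sum_{S\in T}\langle\gamma(T,S),z(S)\rangle=\frac1{2\pi}\int W^\top\hat F\,d\omega,
\qquad
\mathbb E_J\|\hat\phi(u_J)\|_2^2=\frac1{2\pi}\int\|W\|_2^2\,\psi\,d\omega .
$$

By Cauchy–Schwarz and (8), the square of the first quantity is at most $\mathcal I$ times the second.

The utility $S\mapsto z_i(S)$ has Shapley vector $Pe_i$. Applying feasibility to its $i$-th coordinate and summing over $i$ shows that the first quantity has mean $n-1$ under the design. Jensen's inequality now gives

$$
\mathbb E_J\,\mathbb E\|\hat\phi(u_J)\|_2^2\ge(n-1)^2/\mathcal I .
$$

Subtracting the squared norm of the mean, which is at most $16$ by (2), proves part (b). ∎

### A.2 Proof of Theorem 2

For the upper bound, either output zero and use (2), or average (4) over $\lfloor B/n\rfloor$ paths.

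The lower bound uses a Gaussian prior with an additive signal and noise at every Hamming scale. On any connected set of queries, a change in the signal can be cancelled by a change in the noise of controlled norm. We first state the interpolation lemma behind this cancellation. Its proof is in Appendix A.2.1.

Put $N=B+1$, $K=\lceil\log_2n\rceil$ and $t_*=20(\log N)/n$. Draw independent rate-one exponential clocks $\beta_1,\dots,\beta_n$ and an independent uniform $\upsilon\in[0,1]$. For $0\le l<K$, let

$$
t_l=2^{l+\upsilon}t_*,\qquad J_l=\{i:\beta_i\le t_l\},
$$

and let $J_K=[n]$. Note that $t_{K-1}\ge1$. The *level-$l$ cell* of $S$ is the subcube

$$
C_l(S)=\{S':S'\cap J_l=S\cap J_l\}.
$$

These cells form nested random partitions of $2^{[n]}$, ending in singletons.

Fix a family $\mathcal T$ of coalitions. Call a subcube *heavy* if it contains more than $n^2$ members of $\mathcal T$. If a subcube $C$ meets $\mathcal T$, let $\mu(C)$ be the mean of $z$ over $C\cap\mathcal T$.

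Suppose that $C$ is a level-$l$ cell that meets $\mathcal T$ and lies in a level-zero cell that is not heavy. Define $\Delta_0(C)=\mu(C)$ if $l=0$. If $l\ge1$, define $\Delta_l(C)=\mu(C)-\mu(C')$, where $C'$ is the level-$(l-1)$ cell containing $C$. In all other cases set $\Delta_l(C)=0$. Finally, with expectation over the partitions, let

$$
f(S)=\mathbb E\Bigl[z(S)\,\mathbf 1\{C_0(S)\text{ is heavy}\}+\sum_{l=0}^K\Delta_l(C_l(S))\Bigr].
\tag{9}
$$

**Lemma 1 (Multiscale interpolation on connected families).** Suppose that $\emptyset\in\mathcal T$, that $|\mathcal T|\le N$, and that $\mathcal T$ is connected under single-player changes. Then:

(a) $f(S)=z(S)$ for every $S\in\mathcal T$.

(b) $\|f(S)\|_2\le\frac{\sqrt n}2\min\bigl\{1,\sum_{S'\in\mathcal T}e^{-t_*|S\triangle S'|}\bigr\}$ for every $S$.

(c) $\mathbb E\sum_C\|\Delta_0(C)\|_2^2\lesssim N\log N$, and $\sum_{l=1}^K\mathbb E\sum_C\|\Delta_l(C)\|_2^2\lesssim N\log n$.

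**Step 1: Define the prior.** For a subcube $C$, let $p_l(C)$ be the probability that $C$ is a level-$l$ cell. Thus $\sum_{C\ni S}p_l(C)=1$ for every $S$. Let $\xi$ be a standard Gaussian vector with components $a\in\mathbb R^n$, $a_C\in\mathbb R^n$ and $g_{l,C}\in\mathbb R$. Define

$$
Y(S)=\frac{\langle a,z(S)\rangle}{\sqrt n}
+\sum_{C\ni S}\left[\sqrt{p_0(C)}\Bigl\{\frac{\langle a_C,z(S)\rangle}{\sqrt n}+g_{0,C}\Bigr\}
+\sum_{l=1}^K\sqrt{\frac{p_l(C)}K}\;g_{l,C}\right].
$$

Write this as $Y(S)=\langle\Phi(S),\xi\rangle$. The vector $\Phi(S)$ is deterministic, because the partitions enter only through their law. Since $\|z(S)\|_2^2\le n/4$, we have $\operatorname{Var}Y(S)\le5/2$.

Let $u(S)=\sin Y(S)$ when $n/3\le|S|\le2n/3$, and let $u(S)=0$ otherwise. Then $u\in\mathcal U$. It suffices to bound the Bayes risk, and by fixing the random seed we may assume that the algorithm is deterministic.

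**Step 2: Find directions that the algorithm cannot observe.** Reveal $Y(\emptyset)$. At each query, reveal $Y$ along a fixed shortest path to the query from the nearest coalition among $\emptyset$ and the earlier queries. The resulting transcript determines the output $\hat\phi$. The revealed family $\mathcal T$ satisfies the hypotheses of Lemma 1.

Each revealed value is a linear function of $\xi$, selected using only earlier values. By induction, conditional on the transcript, the component of $\xi$ orthogonal to $\{\Phi(S):S\in\mathcal T\}$ is standard Gaussian on that orthogonal complement.

For each player $i$, define a vector $w_i$, depending only on $\mathcal T$, with the following components:

- in position $a$, the vector $\sqrt n\,e_i$;
- in position $a_C$, the vector $-\sqrt{np_0(C)}\;\mathbf 1\{C\text{ is heavy}\}\,e_i$;
- in position $g_{0,C}$, the number $-\mathbb E[\Delta_0(C)]_i/\sqrt{p_0(C)}$;
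- in position $g_{l,C}$ with $l\ge1$, the number $-\sqrt K\,\mathbb E[\Delta_l(C)]_i/\sqrt{p_l(C)}$.

The expectations are over the partitions with $\mathcal T$ fixed, and $0/0=0$. By (9),

$$
\langle\Phi(S),w_i\rangle=z_i(S)-f_i(S).
\tag{10}
$$

This vanishes on $\mathcal T$ by Lemma 1(a).

The vector $\Delta_l(C)$ is zero unless $C$ is a level-$l$ cell. Cauchy–Schwarz therefore gives $\|\mathbb E\Delta_l(C)\|_2^2\le p_l(C)\,\mathbb E\|\Delta_l(C)\|_2^2$. Also, at most $N/n^2$ level-zero cells are heavy. Lemma 1(c) now yields

$$
\sum_{i=1}^n\|w_i\|_2^2\lesssim n^2+N(\log^2n+\log N).
\tag{11}
$$

**Step 3: Integrate by parts.** Regard $\phi_i(u)$ as a smooth function of $\xi$. Let $\partial_i\phi_i$ be its derivative in the direction $w_i$, with $w_i$ held fixed. Given the transcript, $\hat\phi_i$ is constant and $\langle w_i,\xi\rangle\sim\mathcal N(0,\|w_i\|_2^2)$. Conditional Gaussian integration by parts gives

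$$
\mathbb E[(\phi_i-\hat\phi_i)\langle w_i,\xi\rangle]=\mathbb E\,\partial_i\phi_i .
$$

Summing over $i$ and applying Cauchy–Schwarz,

$$
\mathbb E\|\hat\phi-\phi\|_2^2\ \ge\ \frac{\bigl(\mathbb E\sum_i\partial_i\phi_i\bigr)^2}{\mathbb E\sum_i\|w_i\|_2^2}.
\tag{12}
$$

**Step 4: Bound the numerator.** By (1) and (10),

$$
\sum_i\partial_i\phi_i
=\sum_{n/3\le s\le2n/3}\mathbb E_s\left[\cos Y(S)\Bigl\{1-\frac{\langle f(S),z(S)\rangle}{\sigma_s^2}\Bigr\}\right].
$$

For every fixed $S$, $\mathbb E\cos Y(S)\ge e^{-5/4}>0.28$.

Let $H_2$ denote binary entropy. For these sizes $s$, the fraction of coalitions within distance $n/10$ of $\mathcal T$ is at most

$$
N(n+1)\,2^{\{H_2(1/10)-H_2(1/3)\}n}\le N(n+1)\,2^{-0.44n}=o(1).
$$

For all other coalitions, the sum in Lemma 1(b) is at most $Ne^{-t_*n/10}=1/N$. Since $\sigma_s\ge\sqrt{2n}/3$, it follows that $\mathbb E_s|\langle f,z\rangle|/\sigma_s^2=o(1)$, uniformly in $s$, $B$ and $\mathcal T$.

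For large $n$, each of at least $n/4$ sizes therefore contributes at least $1/4$ in expectation. Hence $\mathbb E\sum_i\partial_i\phi_i\ge n/16$. Substituting this and (11) into (12) proves the lower bound. ∎

#### A.2.1 Proof of Lemma 1

**Parts (a) and (b).** Consider the bracket in (9). It equals $z(S)$ if $C_0(S)$ is heavy, and it is zero if $C_0(S)$ misses $\mathcal T$. Otherwise it telescopes to $\mu(C)$, where $C$ is the finest cell that contains $S$ and meets $\mathcal T$. For $S\in\mathcal T$ this cell is $\{S\}$, which proves (a).

In every case the bracket has norm at most $\sqrt n/2$. Moreover, $\mathbb P\{S'\in C_0(S)\}\le e^{-t_*|S\triangle S'|}$. A union bound proves (b).

It remains to prove (c).

**Step 1: Charge cells to edges.** Choose a spanning tree of $\mathcal T$ rooted at $\emptyset$, whose edges are single-player changes. For $S\ne\emptyset$ in $\mathcal T$, let $i(S)$ be the player in which $S$ differs from its parent.

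In any level-$l$ cell that meets $\mathcal T$, take a member $S$ of least depth. Either $S$ is the root, or its parent lies outside the cell, in which case $i(S)\in J_l$. Since $\|\Delta_l\|_2^2\le n$,

$$
\sum_C\|\Delta_l(C)\|_2^2
\le n+\sum_{S\in\mathcal T\setminus\{\emptyset\}}\mathbf 1\{i(S)\in J_l\}\,\|\Delta_l(C_l(S))\|_2^2 .
\tag{13}
$$

For $l=0$, the expectation is at most $n+2Nt_*n\lesssim N\log N$. For $l\ge1$, the first terms of (13) sum to $nK\lesssim N\log n$. It therefore suffices to fix $S$, put $i=i(S)$, and prove

$$
\sum_{l=1}^K\mathbb E\bigl[\mathbf 1\{i\in J_l\}\,\|\Delta_l(C_l(S))\|_2^2\bigr]\lesssim\log n .
\tag{14}
$$

**Step 2: Bound the average distance within a shrinking cell.** For $t\ge0$, let $A_t^0$ consist of the members of $\mathcal T$ that agree with $S$ at every $j\ne i$ with $\beta_j\le t$. Let $A_t^1$ consist of the members of $A_t^0$ that also agree with $S$ at $i$. Both families contain $S$, and neither depends on $\beta_i$ or $\upsilon$.

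Fix $b\in\{0,1\}$. Let $q_j(t)$ be the fraction of $A_t^b$ that disagrees with $S$ at $j$, and define

$$
D^b(t)=\mathbf 1\{|A_t^b|\le n^2\}\sum_{j\ne i}q_j(t).
$$

If clock $j\ne i$ has already rung, then $q_j(t)=0$. Otherwise it rings at rate one, and ringing multiplies $|A_t^b|$ by $1-q_j(t)$.

Since $-\log(1-q)\ge q$, the nonincreasing process $\log\min(|A_t^b|,n^2)$ decreases at conditional expected rate at least $D^b(t)$. The process stays in $[0,2\log n]$. Thus, with $D=D^0+D^1$,

$$
\int_0^\infty\mathbb E\,D(t)\,dt\le4\log n .
\tag{15}
$$

**Step 3: Sum over levels.** If $C_0(S)$ is heavy, all the vectors in (14) vanish. Otherwise, for $l<K$, the family $C_l(S)\cap\mathcal T$ has at most $n^2$ members and equals $A_{t_l}^0$ or $A_{t_l}^1$. Because $\|z(S)-z(S')\|_2^2\le|S\triangle S'|$, convexity gives

$$
\|\mu(C_l(S))-z(S)\|_2^2\le1+D(t_l).
$$

At level $K$ the left side is zero. Hence, in all cases and for $1\le l\le K$,

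$$
\|\Delta_l(C_l(S))\|_2^2\le4+2D(t_{l-1})+2D(t_l),
$$

where the last term is omitted for $l=K$.

Given $\upsilon$, the event $\{i\in J_l\}$ is independent of the process $D$ and has probability at most $\min(1,2t_{l-1})$. For $l=K$ this uses $t_{K-1}\ge1$. The left side of (14) is therefore at most

$$
4K+6\sum_{l=0}^{K-1}\mathbb E[t_lD(t_l)]
\le4K+\frac6{\log2}\int_0^\infty\mathbb E\,D(t)\,dt ,
$$

where the last inequality follows by integrating over $\upsilon$. Now (15) proves (14). ∎

### A.3 Proofs of Other Theoretical Results

#### A.3.1 Proof of Corollary 1

For (a), $\lceil\theta_n/\epsilon^2\rceil$ paths suffice, each at cost $n$. Conversely, take $B=\lfloor c'n^2/(\epsilon^2\log^2n)\rfloor$ with $c'>0$ a small constant. For large $n$, this lies in $[n,n^{\log n}]$. Theorem 2 gives $R_n(B)\ge c\min\{1,\epsilon^2/(2c')\}$, which exceeds $\epsilon^2$ when $c'$ and $\epsilon_0$ are small enough.

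For (b), apply Theorem 2 with $B=mn$. ∎

#### A.3.2 Proof of Proposition 1

Conditioning on $S_s$, as in Step 2 of Appendix A.1, shows that $\Gamma$ is feasible exactly when

$$
\mathbf 1^\top\Gamma=0
\qquad\text{and}\qquad
\operatorname{diag}(Z^\top\Gamma)=\mathbf 1 .
$$

Its variance is then $\operatorname{tr}(\Gamma\Sigma\Gamma^\top)-\|\phi(u-h)\|_2^2$.

By the Schur product theorem, $G\circ\Sigma^{-1}$ is positive definite. The matrix $\Gamma^\star$ is feasible because $\mathbf 1^\top Z=0$ and $\operatorname{diag}(Z^\top\Gamma^\star)=(G\circ\Sigma^{-1})\alpha=\mathbf 1$. Every feasible $\Gamma$ satisfies $\operatorname{tr}(\Gamma^\star\Sigma\Gamma^\top)=\mathbf 1^\top\alpha$. Consequently,

$$
\operatorname{tr}(\Gamma\Sigma\Gamma^\top)
=\mathbf 1^\top\alpha+\operatorname{tr}\{(\Gamma-\Gamma^\star)\Sigma(\Gamma-\Gamma^\star)^\top\},
$$

which proves optimality and uniqueness.

The marginal-contribution matrix is $\Gamma^{\rm M}_{\tau s}=\mathbf 1\{\tau=s\}-\mathbf 1\{\tau=s+1\}$. It has full column rank and satisfies $\Gamma^{\rm M}G=Z$. Thus $\Gamma^{\rm M}=\Gamma^\star$ implies $\Sigma=G\operatorname{diag}(\alpha)$. Since $\Sigma$ is symmetric and all entries of $G$ are positive, $\alpha$ must be constant.

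Conversely, if $\Sigma$ is a multiple of $G$, then $\Gamma^{\rm M}\Sigma$ is a multiple of $Z$. The same orthogonality argument then shows that $\Gamma^{\rm M}$ is the minimizer. ∎

#### A.3.3 Proof of Proposition 2

The estimation paths are independent of the pilot, so the estimator is unbiased. Write $V=V_{\rm M}(u)$, $v=\min(V,\theta_n)$ and $\delta=|V-\theta_n|$. By Theorem 1(a),

$$
m\,\mathbb E\|\hat\phi-\phi\|_2^2
\le V\,\mathbb P(\hat V\le\theta_n)+\theta_n\,\mathbb P(\hat V>\theta_n)
\le v+\delta\,\mathbb P(|\hat V-V|\ge\delta).
$$

The case $\delta=0$ is immediate. Each pilot term has mean $V$ and lies in $[0,8n]$, so

$$
\operatorname{Var}\hat V\le\frac{8nV}{m_0}=\eta\,\theta_nV=\eta\,v(v+\delta).
$$

By Chebyshev's inequality, the excess over $v$ is at most $\min\{\delta,\ \eta v^2/\delta+\eta v\}\le(\sqrt\eta+\eta)\,v$. ∎
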